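# The Price of Flexibility in the Hierarchical Design of Minimum Disagreement Algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract**

A Minimum Disagreement algorithm is flexible if it maintains its hypothesis, and the exact error of that hypothesis, while the real weights of $n$ sample points change. Darnstädt, Ries and Simon showed how to lift flexible algorithms to the next dimension. Their lifted algorithms need about $k\log n$ pieces to compete with concepts made of $k$ pieces. We show that this blow-up cannot in general be reduced by more than a factor of order $\log\log n$. If the base class has VC-dimension $n^{\Omega(1)}$ and $2\le k\le n^{1-\Omega(1)}$, then polylogarithmic update time requires $\Omega(k\log n/\log\log n)$ pieces. If the base class is a power set of such dimension, we determine the whole trade-off: for $\log^6 n\le T\le n/k$, update time $O(T)$ requires, and is attained with, $\Theta(k\log(n/k)/\log T)$ pieces.

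For the base class of intervals and $k=\Theta(\sqrt n)$, we show that proper flexible algorithms need update time $\Omega(\sqrt n/\log n)$, whereas $O(k\log n)$ pieces allow for update time $O(\log^5n)$. The lower bounds hold for arbitrary programs of a unit-cost real random-access machine and use no unproven hypothesis.

## 1. Introduction

The input of the Minimum Disagreement problem $\mathrm{MinDis}(\mathcal C,\mathcal H)$ is a weighted sample $S=[(x_1,w_1),\ldots,(x_n,w_n)]\in(\mathcal X\times\mathbb R)^n$. The weight and the empirical error of a set $H\subseteq\mathcal X$ are

$$W_S(H)=\sum_{i:x_i\in H}w_i\qquad\text{and}\qquad E_S(H)=\sum_{i:w_i>0}w_i-W_S(H)\ . \tag{1}$$

The task is to find a hypothesis $H\in\mathcal H$ whose error is at most that of the best concept in $\mathcal C$. This is the computational core of agnostic learning [1].

Darnstädt, Ries and Simon [2] design algorithms for this problem one dimension at a time. Let $\mathcal C[k]$ consist of the subsets of $\mathbb R\times\mathcal X$ obtained by cutting $\mathbb R$ into at most $k$ pieces and using one concept from $\mathcal C$ on each piece. Their Theorem 14 turns a *flexible* algorithm for $\mathrm{MinDis}(\mathcal C,\mathcal H)$, one that processes a weight change in some time $T_2$, into a flexible algorithm for $\mathrm{MinDis}(\mathcal C[k],\mathcal H[O(k\log n)])$. The new update time is $O(T_2\log n+k^2\log^3n)$. Their Theorem 11 does the same for a single bounded piece, which is replaced by $2\lfloor\log n\rfloor$ pieces. Since flexibility is preserved, these steps can be repeated, but each one multiplies the number of pieces by a logarithm. A third transformation, their Theorem 17, adds no pieces but gives up flexibility.

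This raises the question whether some other transformation could keep flexibility and add few pieces, or none. We answer it in the machine model of [2], the unit-cost random-access machine with real arithmetic. Our results are as follows.

- Let $\mathcal C$ be any class of VC-dimension at least $d$, let $\mathcal H$ be arbitrary, and let $\ell\ge k\ge2$. Every flexible algorithm for $\mathrm{MinDis}(\mathcal C[k],\mathcal H[\ell])$ has update time $\Omega(N^{k/(122\ell)}/\log^2n)$, where $N=\min\{d,n/(4k)\}$. The bound allows for amortization and unlimited preprocessing. It extends to a single bounded piece and, with a smaller exponent, to algorithms that only approximate the best weight (Theorem 4).

- Let $\mathcal I$ be the class of bounded intervals, so that a concept in $\mathcal I[k]$ is a chain of rectangles. Every flexible algorithm for $\mathrm{MinDis}(\mathcal I[k],\mathcal I[k+r])$ has update time $\Omega(\min\{k/(r+1),n/k\}/\log n)$ (Theorem 5).

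- There is a transformation that uses $O(k\lceil\log_B(n/k)\rceil)$ pieces and has update time $O(BT_2\log n+B\log^5n)$, independent of $k$ (Theorem 6). For power sets of polynomial VC-dimension and update times between $\log^6n$ and $n/k$, its number of pieces is optimal up to a constant factor (Corollary 7).

The lower bounds do not assume that the algorithm is obtained from a base algorithm in any particular way. They do use that the weights are real and that the error is reported exactly, as the definition in [2] demands.

We know of no earlier lower bound for improper flexible algorithms. For the static and proper problem with boxes there are conditional bounds [3]; one of the underlying hypotheses, that on all-pairs shortest paths, has since been refuted [4]. Unconditional cell-probe bounds for dynamic problems, such as [5, 6], are polylogarithmic. Closest to our work are the polynomial lower bounds of Frandsen, Hansen and Miltersen [7] for dynamic algebraic problems, such as matrix-vector multiplication, in the setting of Reif and Tate [8]. There the function to be evaluated is prescribed. An improper algorithm, in contrast, chooses its hypothesis and with it the linear form that it has to evaluate. Our main task is to show that no cheap choice is good enough.

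Several of our tools are borrowed. Linearizing an arithmetic computation of linear forms is classical [9], and so is the fact that most sign matrices are hard to apply to a vector [10]. We count circuits with the zero-pattern argument of Rónyai, Babai and Ganapathy [11]. Charging costs to many time scales follows Fredman and Saks [12] and Pătraşcu and Demaine [13]. The upper bound combines the tree construction of [2] with two known ideas: storing more ranges in order to use fewer of them [14], and geometric rounding in a dynamically maintained table, as in [15].

Section 2 fixes the definitions and the machine model. Section 3 relates fast updates to small linear circuits. Section 4 contains the two lower bounds and Section 5 the new transformation. Section 6 combines them and describes their limits.

## 2. Definitions and Conventions

Logarithms are to base 2, and $n\ge2$. We write $[a:b]=[a,b]\cap\mathbb Z$, and $\chi_H$ is the characteristic function of $H$. For vectors or matrices of the same shape, $\langle\cdot,\cdot\rangle$ is the sum of the entrywise products.

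### 2.1. Lifted Classes and Flexible Algorithms

Let $\mathcal C$ be a class over $\mathcal X$. As in [2], the class $\mathcal C[k]$ contains the empty set and all sets

$$(J_1\times C_1)\cup\cdots\cup(J_{k'}\times C_{k'})$$

with $k'\le k$ and $C_1,\ldots,C_{k'}\in\mathcal C$, where the intervals $J_1,\ldots,J_{k'}$ partition $\mathbb R$. We call $J_i$ a *piece* and $C_i$ its *cross-section*. The class $\mathcal C'[k]$ is defined in the same way, except that the pieces partition some bounded interval. A finite set $X$ is *shattered* by $\mathcal C$ if all its subsets have the form $C\cap X$ with $C\in\mathcal C$. The *VC-dimension* of $\mathcal C$ is the supremum of the sizes of the shattered sets.

**Definition 1 ([2]).** *An algorithm for $\mathrm{MinDis}(\mathcal C,\mathcal H)$ is* flexible *with time bounds $T_1,T_2,T_3$ if it maintains a data structure that represents some $H\in\mathcal H$ with $E_S(H)\le\min_{C\in\mathcal C}E_S(C)$, at the following costs:*

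1. *$T_1(n)$ for building the structure from a sample that is sorted according to a fixed linear order of the ground set;*
2. *$T_2(n)$ for an* update*, that is, the change of one weight;*
3. *$T_3(n)$ for deciding whether a given point belongs to $H$;*
4. *$O(1)$ for computing $E_S(H)$.*

For an integer $\rho\ge1$, a *$\rho$-approximate* flexible algorithm only has to guarantee $W_S(H)\ge\frac1\rho\max_{C\in\mathcal C}W_S(C)$. It still reports $E_S(H)$ exactly. By (1), the case $\rho=1$ is Definition 1.

### 2.2. The Machine Model

A memory cell holds a real number, and a program may contain finitely many real constants. In one step the machine reads an input number, copies a number (with direct or indirect addressing), applies one of $+,-,\times,/$ to two numbers, or branches on a comparison. In the lower bounds we also admit any instruction whose result is an integer, for instance rounding. Points of $\mathcal X$ are encoded by finite tuples of reals. Updates arrive one at a time.

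The lower bounds place no restriction on $T_1$, on $T_3$ or on the memory. The hypothesis may depend on the history of the updates. The classes, the parameters and the program may depend on $n$.

We say that an algorithm has *amortized update time* $T_2\ge1$ if any $M$ updates, each followed by the computation of $E_S(H)$, take at most $T_2M+c_0$ steps, where $c_0$ depends only on the initial sample. The sum of the positive weights can be maintained at constant cost. By (1), we may therefore assume that each update ends with writing $W_S(H)$ into a cell.

Our hard inputs repeat a sequence of $U$ updates, called a *pass*, indefinitely, with some weights chosen anew in each repetition. There is an integer $T=T_2+O(1)$, independent of the design of the pass, such that

$$\text{some pass is processed in at most } TU \text{ steps.} \tag{2}$$

It suffices to bound this $T$ from below.

## 3. From Fast Updates to Small Linear Circuits

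A *linear circuit* of size $s$ over $\mathbb R^p$ is a sequence of vectors $g_1,\ldots,g_s$ with $g_t=\alpha_tg+\beta_tg'$. Here $\alpha_t,\beta_t$ are arbitrary reals, and each of $g,g'$ is a standard unit vector or one of $g_1,\ldots,g_{t-1}$. A matrix with $p$ columns has *complexity at most $s$* if all its rows occur in one such circuit.

Fix a program and the $n$ points of a sample. Let $F$ be the subfield of $\mathbb R$ generated by the constants of the program and the numbers encoding the points. Since $F$ is countable, the interval $(0,\frac1{2n})$ contains an infinite set $\Xi$ that is algebraically independent over $F$. We call its elements *markers*. In our hard inputs, the initial weights are rational, and every later weight is rational or of the form $\pm\xi$ with $\xi\in\Xi$. At any time, the weights of the second kind have total absolute value less than $1/2$.

Every number that the machine ever holds lies in $F(\Xi)$, which is a field of rational functions in the markers. It therefore has well-defined partial derivatives with respect to the markers, and these are again real numbers. In particular,

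$$\frac{\partial W_S(H)}{\partial\xi}=\sum_{i:w_i=\xi}\chi_H(x_i)-\sum_{i:w_i=-\xi}\chi_H(x_i)\ . \tag{3}$$

**Lemma 2.** *Consider at most $s$ consecutive steps of the machine, and markers $\xi_1,\ldots,\xi_p$ that have not occurred in the input before these steps. Let $f_1,\ldots,f_K$ be numbers written during these steps. Then the matrix $(\partial f_b/\partial\xi_i)_{b,i}$ has complexity at most $s$.*

Proof. Let $\nabla$ be the gradient with respect to $\xi_1,\ldots,\xi_p$. It vanishes on the earlier content of the memory, on the constants and on all integers. An input number has gradient zero or plus or minus a unit vector. If $f$ is a copy of $y$, or the sum, difference, product or quotient of $y$ and $y'$, then $\nabla f$ is a real linear combination of $\nabla y$ and $\nabla y'$. Hence the gradients of the written numbers, in chronological order, form a linear circuit. □

A small circuit cannot even produce a matrix that is correlated with a random sign matrix:

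**Lemma 3.** *Let $K,p\le s$ be positive integers and let $0<\gamma\le1$ satisfy*

$$\gamma^2Kp\ge20\,s\ln(2s)\ . \tag{4}$$

*Then there is a matrix $\sigma\in\{-1,1\}^{K\times p}$, at least half of whose entries equal $1$, such that $\langle\sigma,Q\rangle\le\gamma Kp$ for every $Q\in\{-1,0,1\}^{K\times p}$ of complexity at most $s$.*

Proof. We first count the matrices $Q$. There are at most $(p+s)^{2s}s^K\le(2s)^{3s}$ ways to choose the two operands of every $g_t$ and the positions of the $K$ rows. Fix such a choice. Each entry $f_{b,i}$ of the resulting matrix is a polynomial of degree at most $s$ in the $2s$ coefficients $\alpha_t,\beta_t$. For each $Q\in\{-1,0,1\}^{K\times p}$ that is attained by some coefficients, put

$$P_Q=\prod_{b,i}\ \prod_{y\in\{-1,0,1\}\setminus\{Q_{b,i}\}}(f_{b,i}-y)\ .$$

At coefficients that produce $Q$, the polynomial $P_Q$ is non-zero and every other $P_{Q'}$ vanishes. So these polynomials are linearly independent. Their degree is at most $2Kps$, and hence there are at most $(2Kps+1)^{2s}\le(2s)^{6s}$ of them. Altogether there are at most $(2s)^{9s}$ matrices $Q$.

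Now choose $\sigma$ uniformly at random. For fixed $Q$, Hoeffding's inequality and (4) give

$$\Pr[\langle\sigma,Q\rangle>\gamma Kp]\le e^{-\gamma^2Kp/2}\le(2s)^{-10s}\ .$$

Condition (4) forces $s\ge2$, so the probability that this happens for some $Q$ is at most $(2s)^{-s}<1/2$. By symmetry, the probability that at least half of the entries equal $1$ is at least $1/2$. □

## 4. From Few Pieces to Slow Updates

Section 4.1 treats base classes of large VC-dimension and any number of pieces. Section 4.2 treats intervals and nearly proper algorithms. The constants hidden in both theorems are absolute.

### 4.1. Base Classes of Large VC-Dimension

**Theorem 4.** *Let $\mathcal C$ and $\mathcal H$ be classes over $\mathcal X$, where $\mathcal C$ has VC-dimension at least $d$. Let $\ell\ge k\ge2$ and $N=\min\{d,n/(4k)\}$. In the model of Section 2.2, every $\rho$-approximate flexible algorithm for $\mathrm{MinDis}(\mathcal C[k],\mathcal H[\ell])$ has amortized update time*

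$$\Omega\left(\frac{N^{k/(122\rho\ell)}}{\rho^3\log^2n}\right)\ .$$

*The same holds for $\mathrm{MinDis}(\mathcal C'[k],\mathcal H'[\ell])$ and $\ell\ge k\ge1$.*

The hard sample has $L$ nested levels. One well-placed breakpoint earns weight on all levels at once, but the right place keeps moving. On each level, the algorithm can earn weight in only two ways. It can spend a breakpoint that serves this level alone, or it can report values whose gradients are correlated with a random matrix. The second way takes too much time.

Proof. We proceed in five steps.

**Step 1: Parameters.** Put

$$\kappa=\max\{1,\lfloor k/2\rfloor\},\qquad L=\lfloor20\rho\ell/\kappa\rfloor+1,\qquad K=\lfloor N^{1/(2L)}\rfloor,\qquad\gamma=\frac1{8\rho}\ .$$

Since $\kappa\ge k/3$ and $\ell\ge k$, we have $L\le61\rho\ell/k$. It therefore suffices to refute the assumption

$$T<\frac{c_1\,N^{1/(2L)}}{\rho^3\log^2n}$$

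for a sufficiently small absolute constant $c_1>0$. Under this assumption,

$$K\ge\frac{\rho^3\,T\log^2n}{2c_1}\ge4\ . \tag{5}$$

For $j\in[1:L]$ let

$$m_j=K^{2j-1},\qquad p_j=\kappa m_j,\qquad s_j=8LTp_j/\gamma=64\rho LTp_j\ .$$

Then $K\le p_j\le s_j$. From $4kK^{2L}\le n$ and (5) we get $L\le\log n$ and $\rho,T,p_j\le n$, so $\ln(2s_j)=O(\log n)$. Condition (4) for $K,p_j,s_j,\gamma$ reads $K\ge20\cdot64^2\rho^3LT\ln(2s_j)$. It follows from (5) if $c_1$ is small enough. Let $\sigma^j$ be the $K\times p_j$ matrix provided by Lemma 3, and let $\sigma^j_b$ be its $b$-th row.

Since $\sum_jm_j\le K^{2L}\le d$, there are disjoint sets $X_1,\ldots,X_L$ with $|X_j|=m_j$ whose union $X$ is shattered by $\mathcal C$. We index the columns of $\sigma^j$ by the pairs $(c,x)\in[1:\kappa]\times X_j$.

**Step 2: The sample and the pass.** Take a complete $K$-ary tree of height $L$, with leaves at height $0$. The children of $v$ are $v_1,\ldots,v_K$. For each *copy* $c\in[1:\kappa]$ and each node $v$, choose a closed interval $I_c(v)$ of positive length with integer endpoints. We require that the intervals of the children of $v$ are pairwise disjoint and lie in the interior of $I_c(v)$. We also require that the root intervals of different copies are disjoint.

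A *dipole* $(I,x)$ consists of the two sample points $(\min I,x)$ and $(\max I,x)$. Setting it to $w$ means giving them the weights $w$ and $-w$, respectively, which takes two updates. It then contributes $w\Delta_H(I,x)$ to $W_S(H)$, where

$$\Delta_H(I,x)=\chi_H(\min I,x)-\chi_H(\max I,x)\ .$$

A node $v$ of height $j\ge1$ owns the following dipoles for every copy $c$ and every $x\in X_j$: one *marker dipole* $(I_c(v),x)$, and $K$ *signal dipoles* $(I_c(v_b),x)$ with $b\in[1:K]$. The total number of points is

$$2\kappa(K+1)\sum_{j=1}^LK^{L-j}m_j\le2\kappa\,\frac{K+1}{K-1}\,K^{2L}\le4kK^{2L}\le n\ .$$

We add dummy points to reach size $n$. Initially all weights are zero.

A pass is a visit of the root. The visit of a leaf makes no update and is called a *checkpoint*. The visit of a node $v$ of height $j\ge1$ runs as follows:

1. Set each signal dipole $(I_c(v_b),x)$ of $v$ to $\sigma^j_{b,(c,x)}/m_j$.
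2. Perform $K$ *rounds of level $j$*. In each round, set the $p_j$ marker dipoles of $v$ to $p_j$ distinct markers that have never been used, and then visit $v_1,\ldots,v_K$.
3. Set all dipoles of $v$ to zero.

Apart from the recursive visits, this makes $2p_j(3K+1)\le8\kappa K^{2j}$ updates. A pass contains $K^{2(L-j)}$ visits at height $j$. It therefore consists of

$$U\le8\kappa LK^{2L} \tag{6}$$

updates, and it contains $K^{2L}/m_j$ rounds of level $j$.

Fix a pass that satisfies (2), and let $\mathbb E$ denote the average over its checkpoints. At a checkpoint, let $v^L,\ldots,v^0$ be the path from the root to the current leaf, and let $v^{j-1}$ be the $b_j$-th child of $v^j$. The non-zero dipoles are exactly those owned by $v^1,\ldots,v^L$. Within every round of level $j$, the index $b_j$ takes each value in $[1:K]$ equally often.

**Step 3: The best concept is heavy.** Consider a checkpoint. For each copy $c$, choose a point $z_c$ in the interior of $I_c(v^0)$. Choose also $C_c\in\mathcal C$ such that, for all $j$ and $x\in X_j$, we have $x\in C_c$ iff $\sigma^j_{b_j,(c,x)}=1$. Use the cross-section $C_c$ on the piece $[\min I_c(v^L),z_c]$. Between these pieces, use a member of $\mathcal C$ that is disjoint from $X$.

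This concept has $2\kappa-1\le k$ pieces and belongs to $\mathcal C'[k]$. If $k\ge2$, we extend the first piece to $-\infty$ and append a last piece whose cross-section is disjoint from $X$. This gives a concept in $\mathcal C[k]$ of the same weight.

A signal dipole of copy $c$ contributes only if its interval contains $z_c$. Among the signal dipoles of $v^j$, this leaves those on $I_c(v^{j-1})$. Summed over all copies, they contribute the number of ones in $\sigma^j_{b_j}$, divided by $m_j$. On average this is at least $p_j/(2m_j)=\kappa/2$. Allowing for the markers, the largest weight $\mathrm{OPT}$ of a concept satisfies

$$\mathbb E[\mathrm{OPT}]\ge\frac{\kappa L}2-\frac12\ . \tag{7}$$

**Step 4: A heavy hypothesis needs pieces or correlation.** Let $H$ be the hypothesis at a checkpoint. Define $a^j\in\{-1,0,1\}^{p_j}$ and $\mathrm{cor}_j\in[-1,1]$ by

$$a^j_{(c,x)}=\Delta_H(I_c(v^j),x),\qquad\mathrm{cor}_j=\frac{\langle\sigma^j_{b_j},a^j\rangle}{p_j}\ .$$

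We claim that

$$W_S(H)\le\kappa\sum_{j=1}^L\mathrm{cor}_j+2(\ell+1)+\frac12\ . \tag{8}$$

Call an interval $Z=[z,z+1]$ with $z\in\mathbb Z$ a *cut* if $\Delta_H(Z,x)\ne0$ for some $x$. There are at most $\ell+1$ cuts. For every interval $I$ with integer endpoints, telescoping gives $\Delta_H(I,x)=\sum_{Z\subseteq I}\Delta_H(Z,x)$, where the sum is over cuts.

Fix $c$ and $j$, write $v=v^j$, and compare the two sums

$$\frac1{m_j}\sum_{b=1}^K\sum_{x\in X_j}\sigma^j_{b,(c,x)}\,\Delta_H(I_c(v_b),x)\qquad\text{and}\qquad\frac1{m_j}\sum_{x\in X_j}\sigma^j_{b_j,(c,x)}\,\Delta_H(I_c(v),x)\ .$$

The first is the contribution to $W_S(H)$ of the signal dipoles of $v$ in copy $c$. The second, summed over $c$, equals $\kappa\,\mathrm{cor}_j$. Expand both as sums over cuts.

- A cut not contained in $I_c(v^j)$ contributes to neither sum.
- A cut contained in $I_c(v^{j-1})$ contributes equally to both.
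- Any other cut contributes at most $1$ in absolute value to each, since it lies in the interval of at most one child of $v$.

The intervals along the path are nested and the copies are disjoint. So a given cut is of the third kind for at most one pair $(c,j)$. Summing over all pairs and adding $1/2$ for the markers proves (8).

**Step 5: Correlation needs time.** Consider a round of level $j$, at a node $v$, that is processed in at most $s_j$ steps. At each of its checkpoints, (3) shows that $a^j$ is the gradient of $W_S(H)$ with respect to the $p_j$ markers introduced at the start of the round. The number $W_S(H)$ was written during the latest update, which belongs to this round.

For each $b$, select a checkpoint within the visit of $v_b$ at which $\mathrm{cor}_j$ is largest, and make its vector $a^j$ the $b$-th row of a matrix $Q$. By Lemma 2, $Q$ has complexity at most $s_j$. The average of $\mathrm{cor}_j$ over the round is therefore at most $\langle\sigma^j,Q\rangle/(Kp_j)\le\gamma$.

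The rounds of level $j$ are disjoint in time. By (2) and (6), at most $TU/s_j\le\gamma K^{2L}/m_j$ of them take more than $s_j$ steps. This is at most a fraction $\gamma$ of these rounds. All of them contain equally many checkpoints, and hence

$$\mathbb E[\mathrm{cor}_j]\le2\gamma=\frac1{4\rho}\ . \tag{9}$$

At every checkpoint, $W_S(H)\ge\mathrm{OPT}/\rho$. Now (7), (8) and (9) give

$$\frac{\kappa L}{2\rho}-\frac12\le\frac{\kappa L}{4\rho}+2\ell+\frac52\ .$$

Thus $\kappa L\le4\rho(2\ell+3)\le20\rho\ell$, which contradicts the choice of $L$. □

### 4.2. Chains of Rectangles

The class $\mathcal I$ has VC-dimension 2, so Theorem 4 says nothing about it. It has a proper flexible algorithm with $T_1(n)=O(n)$ and $T_2(n),T_3(n)=O(\log n)$; see [16] and [2, Theorem 12]. Even this class cannot be lifted with few extra pieces when $k$ is large.

**Theorem 5.** *Let $k\ge1$ and $r\ge0$. In the model of Section 2.2, every flexible algorithm for $\mathrm{MinDis}(\mathcal I[k],\mathcal I[k+r])$ has amortized update time*

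$$\Omega\left(\frac{\min\{k/(r+1),\ n/k\}}{\log n}\right)\ .$$

Proof. Put $\lambda=\lfloor k/(4(r+1))\rfloor$ and $K=\min\{\lambda,\lfloor n/(7k)\rfloor\}$. The claim is trivial if $K=0$. Otherwise assume that $T<c_2K/\log n$ for a small absolute constant $c_2>0$. Then Lemma 3 applies with $p=k$, $s=33Tk$ and $\gamma=1/5$. Let $\sigma$ be the resulting $K\times k$ matrix.

**The sample.** For $i\in[1:k]$, *block* $i$ consists of the $K$ *windows*

$$J_{i,b}=[\,iK+b,\ (i+1)K+b-1/2\,],\qquad b\in[1:K]\ .$$

All windows of block $i$ contain the number $(i+1)K$, and each contains an endpoint of each other one. The windows $J_{i,b}$ and $J_{i+1,b'}$ are disjoint iff $b\le b'$.

Choose distinct positive integers $Y$ and $y_{i,b}$ such that $y_{i,b}>Y$ iff $\sigma_{b,i}=1$. For each endpoint $z$ of each window $J_{i,b}$, the sample contains:

- an *anchor* $(z,0)$ of weight $n^2$;
- a *prize*, consisting of the points $(z,y_{i,b})$ and $(z,y_{i,b}+1/2)$ with weights $w$ and $-w$. Initially $w=1$.

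For each $i$ there is also a point $q_i=((i+1)K,Y)$, initially of weight zero. These are at most $7kK\le n$ points, and we add dummy points of weight zero.

**The pass.** Divide the blocks into $\lceil k/\lambda\rceil\le2k/K$ groups of at most $\lambda$ consecutive blocks. The first and the last block of a group are called *guards*. A pass first assigns new markers to $q_1,\ldots,q_k$. Then, for $b=1,\ldots,K$, it does the following. It raises $w$ to $n$ for both prizes of $J_{i,b}$ in every guard $i$, reaches checkpoint $b$, and resets these prizes to $w=1$. A pass has at most $k+K\cdot16\cdot2k/K=33k$ updates. By (2), we can fix a pass that takes at most $s$ steps.

**The hypothesis at checkpoint $b$.** Extend the disjoint windows $J_{1,b},\ldots,J_{k,b}$ to a partition of $\mathbb R$, and use the cross-section $[0,y_{i,b}]$ on the $i$-th piece. This concept contains all anchors. It gains $w$ from each of the $2k$ prizes of these windows, which include all raised prizes, and $0$ from every other prize.

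The algorithm's hypothesis $H$ is at least as heavy. This remains true if we ignore the markers, because all other weights are integers. There are fewer than $n$ prizes, so one anchor outweighs all of them, and $H$ contains every anchor. The cross-section of $H$ at a prize is therefore an interval containing $0$. So the prize contributes either $0$ or $w$, and in the second case we call it *collected*. One raised prize outweighs all unraised ones. Hence $H$ collects all raised prizes, and at least $2k$ prizes in total.

If a piece collects a prize of $J_{i,b'}$, then $y_{i,b'}$ is the largest integer in its cross-section. Thus a piece collects prizes of at most one window. Call a window *covered* if a single piece collects both of its prizes. Since $H$ has at most $k+r$ pieces, at least $k-r$ windows are covered. They lie in different pieces, so they are disjoint and belong to different blocks. Consequently, at most $r$ blocks have no covered window.

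If $i$ is a guard and $J_{i,b'}$ is covered, then $b'=b$. Otherwise the piece containing $J_{i,b'}$ would contain an endpoint of $J_{i,b}$, and a raised prize would be lost. Now consider a group in which every block has a covered window. By disjointness, the second indices of these windows are non-decreasing. The first and the last equal $b$, so all of them do. It follows that $J_{i,b}$ is covered for all but at most $r\lambda\le k/4$ values of $i$. Whenever it is covered, we have $q_i\in H$ iff $y_{i,b}>Y$, that is, iff $\sigma_{b,i}=1$.

**The contradiction.** Let $Q_{b,i}=\chi_H(q_i)$, where $H$ is the hypothesis at checkpoint $b$. By (3) and Lemma 2, $Q$ has complexity at most $s$. It differs from the indicator matrix of the ones in $\sigma$ in at most $Kk/4$ entries. Therefore $\langle\sigma,Q\rangle\ge Kk/2-Kk/4>\gamma Kk$, contrary to the choice of $\sigma$. □

## 5. From More Pieces to Fast Updates

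As in [2], we assume that $T_1(n)/n$ is non-decreasing and at least $1$. We also assume that $T_2$ and $T_3$ are non-decreasing. All time bounds in this section are worst-case bounds.

**Theorem 6.** *Let $A$ be a flexible algorithm for $\mathrm{MinDis}(\mathcal C,\mathcal H)$ with time bounds $T_1,T_2,T_3$. Let $1\le k<n$, let $B=2^g$ for an integer $g\ge1$, and put $h=\lceil\log_B(n/k)\rceil$. Then $\mathrm{MinDis}(\mathcal C[k],\mathcal H[40kh])$ has a flexible algorithm with*

$$\begin{aligned}T_1'(n)&=O(B\,T_1(n)\log n+Bn\log^4n)\ ,\\ T_2'(n)&=O(B\,T_2(n)\log n+B\log^5n)\ ,\\ T_3'(n)&=O(T_3(n)+\log n)\ .\end{aligned}$$

Proof. Let $\tau=\lceil\log n\rceil$. Partition $\mathbb R$ into $2^\tau$ intervals, each containing at most one of the distinct first coordinates of the sample. Make them the leaves of a complete binary tree, and let $I(u)$ be the union of the leaves below $u$. If $v$ is a proper descendant of $u$ at distance at most $g$, then $I(u)\setminus I(v)$ consists of a left and a right *flank*, possibly empty.

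For each interval $J$ that is some $I(u)$ or a flank, we run a copy of $A$ on the items with first coordinate in $J$, with that coordinate removed. If there is no such item, we use one dummy item of weight zero. Let $e(J)$ be the error reported by this copy. Every item takes part in $O(B\log n)$ copies.

A *plan* for a node $u$ is a partition of $I(u)$ of one of three forms:

- *stop:* the single interval $I(u)$;
- *split:* a plan for each of the two children of $u$;
- *jump:* a plan for a proper descendant $v$ at distance at most $g$, together with the two flanks.

The size $|P|$ of a plan $P$ is its number of intervals, including empty flanks. Its error is $\sum_{J\in P}e(J)$. A plan for the root yields a hypothesis in $\mathcal H[|P|]$ with this error.

**There is a small and good plan.** The empty concept is handled separately: we maintain its error and return it whenever it beats our plan. Let $C$ be a best non-empty concept in $\mathcal C[k]$. We may assume that its at most $k-1$ breakpoints are boundaries between leaves. Call a plan *clean* if each of its intervals lies within one piece of $C$. By the guarantee of $A$, a clean plan for the root has error at most $E_S(C)$.

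Put $a=2h+2$. We claim that a node $u$ of height at most $gh$, with $j\ge1$ breakpoints between its leaves, has a clean plan of size at most $(2j-1)a$. Let $v$ be the lowest node in the subtree of $u$ that has all $j$ breakpoints between its leaves. Go from $u$ to $v$ by at most $h$ jumps, whose flanks are clean, and split $v$. Each child has fewer than $j$ breakpoints, and together they have at most $j$. Stop at a child without breakpoints, and use induction otherwise. According to whether two, one or none of the children have breakpoints, the size is at most

$$2h+(2j-2)a,\qquad2h+1+(2j-3)a,\qquad\text{or}\qquad2h+2\ .$$

This proves the claim.

Now split from the root down to depth $\lceil\log k\rceil$. This gives fewer than $2k$ nodes of height at most $\lceil\log(n/k)\rceil\le gh$. By the claim, the root has a clean plan of size at most $2k+2ka\le10kh$.

**Maintaining a plan that is no worse.** Let $\beta_i=(1+1/\tau)^i$, and let $q$ be minimal with $\beta_q\ge10kh\,\beta_\tau$. Then $\beta_q\le10kh\,\beta_{\tau+1}\le40kh$ and $q=O(\log^2n)$. For each node $u$ and each $i\in[0:q]$, let $P(u,i)$ be a plan of least error among the following:

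- stop;
- a split into $P(u_0,i_0)$ and $P(u_1,i_1)$, where $u_0,u_1$ are the children of $u$ and $\beta_{i_0}+\beta_{i_1}\le\beta_i$;
- a jump to $P(v,i')$, where $\beta_{i'}+2\le\beta_i$.

We store its error and its topmost choice. By induction, $|P(u,i)|\le\beta_i$.

Let $u$ have height $t$, and let $P$ be a plan for $u$ with $\beta_t|P|\le\beta_i$. We show by induction on $t$ that the error of $P(u,i)$ is at most that of $P$. This is clear if $P$ stops. Otherwise, for each immediate sub-plan $P'$ of $P$, take the least $i'$ with $\beta_{i'}\ge\beta_{t-1}|P'|$. Then $\beta_{i'}\le\beta_t|P'|$, so these indices satisfy the constraint for the corresponding split or jump. By induction, the stored sub-plans are no worse than those of $P$.

Hence $P(\mathrm{root},q)$ has size at most $40kh$ and error at most $E_S(C)$. Its error is available in constant time.

**Time bounds.** The table of one node is computed in time $O(q^2+Bq)$. We assign every split and jump to the least index $i$ that admits it, using a precomputed table, and take prefix minima. An update affects $O(B\log n)$ copies of $A$ and the tables on one path to the root. This gives $T_2'$.

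Initially, we obtain the sorted inputs of the copies by merging and filtering, in total time $O(Bn\log n)$. We then build the copies and the $O(n)$ tables, which gives $T_1'$. To evaluate the hypothesis at $(z,x)$, we follow at most $\tau$ stored choices to the interval containing $z$ and query its copy of $A$ at $x$. □

## 6. The Price of Flexibility

Let $\mathcal C_d$ be the power set of a set of $d$ points. It has a proper flexible algorithm with $T_1(n)=O(n)$, $T_2(n)=O(1)$ and $T_3(n)=O(\log n)$: keep the total weight of each point, and select the points whose total is positive. For this class our bounds meet.

**Corollary 7.** *Fix $0<\alpha\le1$. Let $n$ be sufficiently large, $k\ge2$, $d\ge(n/k)^\alpha$ and $\log^6n\le T\le n/k$. In the model of Section 2.2, the least $\ell\ge k$ for which $\mathrm{MinDis}(\mathcal C_d[k],\mathcal C_d[\ell])$ has a flexible algorithm with update time $O(T)$ satisfies*

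$$\ell=\Theta\left(\frac{k\log(n/k)}{\log T}\right)\ .$$

*The same holds for $\mathrm{MinDis}(\mathcal C_d'[k],\mathcal C_d'[\ell])$ and $k\ge1$.*

Proof. Theorem 4 with $\rho=1$ gives $\frac{k}{122\ell}\log N\le\log T+2\log\log n+O(1)=O(\log T)$. Since $\log N\ge\alpha\log(n/k)-2$, the lower bound follows.

For the upper bound, apply Theorem 6 with the largest power of two $B\le T/\log^5n$. Since $T/\log^5n\ge T^{1/6}$, we have $\log B=\Omega(\log T)$. For the primed classes, use $\mathcal C_d'[k]\subseteq\mathcal C_d[k+2]$ and restrict the hypothesis to a bounded interval that contains all first coordinates of the sample. □

Consider now any general transformation that keeps polylogarithmic update times polylogarithmic. By the corollary, it must replace one bounded piece by $\Omega(\log n/\log\log n)$ pieces. For $2\le k\le n^{1-\Omega(1)}$, it must replace $k$ pieces by $\Omega(k\log n/\log\log n)$. The numbers of pieces in Theorems 11 and 14 of [2] are thus optimal up to a factor $O(\log\log n)$. In particular, no such transformation preserves both flexibility and properness.

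The last conclusion holds already in the plane. For $k=\lfloor\sqrt n\rfloor$, Theorem 5 shows that a proper flexible algorithm for $\mathcal I[k]$ needs update time $\Omega(\sqrt n/\log n)$. Theorem 6 with $B=2$ competes with the same class in update time $O(\log^5n)$, using $O(k\log n)$ pieces.

The lower bounds have three limits.

- They need real weights and exact error values. They make no claim about small integer weights on a word RAM.
- Theorem 4 bounds the number of pieces, not the VC-dimension of an arbitrary hypothesis class. For example, one can compete with $\mathcal C_d'[1]$ in update time $O(\log n)$ by maintaining a separate interval for each of the $d$ points. These hypotheses form a class of VC-dimension $2d$, but may have about $2d$ pieces.
- Neither theorem gives a non-trivial bound when both $k$ and the VC-dimension are constant. We leave open whether a flexible algorithm with polylogarithmic update time can compete with a single rectangle by using constantly many rectangles.
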